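# The Width Cost of Adjusting Separability: Tight Bounds for Two-Layer Encoders on Most of the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** MixCon trains a shallow encoder to keep all data representations close together without letting any two collide. We determine how many neurons this geometry costs a two-layer ReLU encoder with unrestricted real weights. Call the ratio of the largest to the smallest pairwise distance the *spread*. Fix $R>1$ with $R^2$ not an integer, and let $j=\lfloor R^2\rfloor$. The least width that achieves spread $R$ on some 99% of $\{\pm1\}^d$ is $d^{1+1/(2^{j+1}-2)}$ divided by an explicit power of $\ln d$, up to a constant factor. The exponent is therefore a staircase $3/2,\ 7/6,\ 15/14,\dots$, with drops at $R=\sqrt2,\sqrt3,2,\dots$. On the entire cube the exponent is $3/2$ for $1<R<\sqrt2$ and at most $5/4$ for $R>\sqrt2$. For worst-case sets of $n$ real points whose spread $A$ lies between a large constant and $\sqrt n$, the width is $\Theta(A\ln n)$.

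## 1 Introduction

Neural networks are often split between a small device and a server. The device runs a few layers and transmits their output, from which an attacker may try to reconstruct the input. Any defense placed in those layers has to fit on the device.

Li, Huang, Peng, Song and Li [LHP+20] proposed a geometric defense. Their MixCon loss is designed to keep the largest distance $\Delta_H$ between representations small, to hinder inversion. It also keeps the smallest distance $\delta_h$ away from zero, to preserve accuracy. They find good operating points experimentally, and they prove that approximately inverting two-layer ReLU encoders is hard in the worst case.

We study how far this adjustment can be pushed. Rescaling the output changes both distances at no cost, so the meaningful quantity is their ratio. On $\{\pm1\}^d$ the identity map has ratio $\sqrt d$, and no linear map does better. A volume argument shows that a constant ratio needs $\Omega(d)$ neurons. Is roughly linear width enough? If not, how much width does one save by tolerating a larger ratio?

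For two-layer encoders, every constant ratio needs polynomially more than linear width. Moreover, the savings come in jumps. On most of the cube, ratio $1.01$ costs the same as ratio $1.41$ up to a constant factor, while ratio $1.42$ is cheaper by a factor of about $d^{1/3}$.

This paper makes the following contributions.

- We prove a superlinear width lower bound for every constant ratio, on every data set that fills a constant fraction of the cube. It allows arbitrary weights, arbitrary output dimension and output normalization.
- We construct encoders that match the bound up to a constant factor on almost all of the cube, whenever the squared ratio is not an integer.
- We show that $\sqrt2$ is a sharp threshold on the entire cube.
- We determine the width for worst-case real data sets of $n$ points with input ratio between a large constant and $\sqrt n$.

Section 2 sets up the problem, Section 3 presents the results and their ideas, and Section 4 lists what remains open. Related work and complete proofs are in the Appendix.

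## 2 Preliminary

**Encoder model.** As in the theoretical part of [LHP+20], an *encoder of width $k$* is a map
$$h(x)=\sum_{i=1}^k a_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \sigma(t)=\max\{t,0\}.$$
The $a_i$ are vectors in a Euclidean space of any dimension, and all parameters are arbitrary reals. The *pattern* of $x$ records which neurons have $\langle w_i,x\rangle+b_i>0$. Since MixCon normalizes its representations in practice, we also consider the *normalized encoder* $h/\|h\|$, provided $h$ does not vanish on the data.

**Notation.** Norms are Euclidean. The *density* of $X\subseteq\{\pm1\}^d$ is $|X|/2^d$. We put $\theta_i=2-2^{1-i}$, so that
$$\theta_0=0,\qquad \theta_i=1+\theta_{i-1}/2. \tag{1}$$
For $j\ge1$ define
$$K_j(d)=\sqrt d\,\Big(\frac d{\ln d}\Big)^{1/\theta_j}=\frac{d^{\,1+1/(2^{j+1}-2)}}{(\ln d)^{2^{j-1}/(2^j-1)}}.$$

**Problem formulation.** Given a data set, we seek the narrowest encoder whose pairwise distances on it are all within a prescribed factor of one another. The encoder may depend on the data, so our lower bounds apply to every loss function and training method.

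## 3 The Width Needed for Adjusting Data Separability

### 3.1 Spread as the measure of adjustment

**Definition 3.1 (Spread).** The *spread* of a map $g$ on a finite set $X$ is
$$\frac{\max_{x,y\in X}\|g(x)-g(y)\|}{\min_{x\ne y\in X}\|g(x)-g(y)\|},$$
or $\infty$ if $g$ is not injective on $X$. The spread of $X$ itself is that of the identity map.

This is $\Delta_H/\delta_h$ in the notation of [LHP+20], with all pairs included in $\Delta_H$. If there are at least two classes and one includes just the pairs from different classes, the triangle inequality shows that the ratio changes by a factor of at most 2.

**Bounded spread requires superlinear width.**

**Theorem 3.2 (Informal).** *Fix $j\ge1$ and $R<\sqrt{j+1}$. An encoder, normalized or not, with spread at most $R$ on a subset of $\{\pm1\}^d$ of constant density has width $\Omega(K_j(d))$.*

**The lower bound is attained on most of the cube.**

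**Theorem 3.3 (Informal).** *Fix $j\ge1$ and $R>\sqrt j$. Width $O(K_j(d))$ suffices for spread $R$ on a subset of density $1-o(1)$. Width $O(d\,(d/\ln d)^{1/(2j)})$ suffices on the entire cube.*

The first three steps are as follows. The lower bounds in the middle column also hold for the entire cube.

| Spread $R$ | Best subset of density 0.99 | Entire cube |
|---|---|---|
| $1<R<\sqrt2$ | $\Theta(d^{3/2}/\ln d)$ | $O(d^{3/2}/\ln^{1/2}d)$ |
| $\sqrt2<R<\sqrt3$ | $\Theta(d^{7/6}/\ln^{2/3}d)$ | $O(d^{5/4}/\ln^{1/4}d)$ |
| $\sqrt3<R<2$ | $\Theta(d^{15/14}/\ln^{4/7}d)$ | $O(d^{7/6}/\ln^{1/6}d)$ |

**Worst-case real data has no staircase.**

**Theorem 3.4 (Informal).** *Fix $R>1$ and let $8(R+1)\le A\le\sqrt n$. For the worst set of at most $n$ points with spread at most $A$, in any dimension, an unnormalized encoder needs width $\Theta(A\ln n)$ to achieve spread $R$.*

### 3.2 Where the staircase comes from

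Scale the smallest output distance to 1 and write $\kappa=k/\sqrt d$. Flipping $t$ random input bits changes the state of only $O(\kappa\sqrt t)$ neurons on average. Hence many differences $h(x')-h(x)$ lie near a short list of vectors.

If two pairs share a difference, the image contains a parallelogram, and one of its diagonals has length at least $\sqrt2$. If two parallelograms are translates of each other, the image contains a parallelepiped with a diagonal of length at least $\sqrt3$, and so on.

Among $d^t$ shapes, a repetition can be found within $O(t)$ bit flips. The resulting larger shapes number $d^{O(\kappa\sqrt t)}$. This gives the recursion $t\mapsto\kappa\sqrt t$, which is (1). It continues as long as there are fewer shapes than data points.

The construction follows the same recursion. With width $O(\kappa\sqrt d)$, one block of neurons puts all typical pairs at Hamming distance between $t$ and $\kappa\sqrt t$ at output distance nearly 1. Each block adds at most 1 to the squared diameter.

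## 4 Discussion and Conclusion

The geometry that MixCon aims for has a price that no choice of loss can remove. For two-layer encoders on most of the cube, we found that price up to a constant factor.

Two cases remain open. We do not determine the width at the critical values $R=\sqrt2,\sqrt3,\dots$. On the entire cube, our bounds differ by a factor $\sqrt{\ln d}$ for $R<\sqrt2$ and by a polynomial factor for larger $R$.

Our theorems concern geometry and give no privacy guarantee. Indeed, appending a tiny multiple of $x$ to the output costs $2d$ neurons, barely changes the spread, and reveals the input.

---

**Roadmap of Appendix.** Section A covers earlier work. Section B proves the lower bound, Section C gives the constructions, and Section D treats real data.

## A Related Work

### A.1 Lower Bounds and Neural Networks

Hardness of inversion is studied in [LJDD19, LHP+20, KH23]. Among size bounds with unrestricted weights, Kane and Williams [KW16] prove a gate bound near $d^{3/2}$ for depth-two threshold circuits. Mukherjee and Basu [MB17] adapt their random restrictions to obtain an almost linear bound for a threshold of ReLUs. Williams [Wil18] proves lower bounds for sums of ReLUs that compute certain functions in nondeterministic classes. Those results concern particular hard functions, whereas Theorem 3.2 covers every map of bounded spread. Like [MB17], we use the fact that a ReLU whose state is fixed is affine.

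Slicing all edges of the cube is now known to need $d^{1-o(1)}$ hyperplanes [Xie26]. Such bounds cannot exceed $d$, since the coordinate hyperplanes slice every edge. We know of no earlier superlinear width bound for bounded spread.

### A.2 Data Separability and Memorization

Separability controls the width in convergence theorems [ALS19] and in memorization theorems [Ver20, RSPK21]. In particular, [RSPK21] separates all pairs among $n$ $\delta$-separated points with $O(\log n/\delta)$ hyperplanes. The upper bound in Theorem 3.4 is a variant of this, and our contribution there is the matching lower bound.

### A.3 Error-Correcting Codes

A map of bounded spread is a Euclidean error-correcting code. The closest earlier work is that of Gál et al. [GHK+13], who determine the number of *wires* needed to encode good codes in bounded depth. They give depth-two XOR circuits with $O(d\log^2d)$ wires for a code of length $32d$ and distance $4d$ (see also [DL24, Lemma 3.11]).

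A parity of $f$ bits is a linear combination of $f$ ReLUs. So two hidden layers with $O(d\log^2d)$ neurons achieve spread $\sqrt8$ on the cube. By Theorem 3.2, one hidden layer with $d^{1+o(1)}$ neurons cannot achieve any constant spread.

### A.4 Techniques

Our lower bound uses Peres's argument for the noise sensitivity of halfspaces [Per04] and Erdős's box theorem [Erd64]. The repeated pigeonholing of differences is modeled on the proof of Hilbert's cube lemma. Our construction uses Gaussian binning [DIIM04] and treats ranges of Hamming distance separately, as in [GHK+13]. Its logarithmic saving is the one familiar from coin weighing [ER63].

## B Lower Bound on the Width

### B.1 Preliminaries

For vectors $v_1,\dots,v_r$ and $T\subseteq[r]$, write $v_T=\sum_{l\in T}v_l$.

**Fact B.1.** *The set $\{v_T:T\subseteq[r]\}$ has diameter at least $(\sum_l\|v_l\|^2)^{1/2}$.*

*Proof.* For uniformly random $T$, we have $\mathbb E\|v_T-v_{[r]\setminus T}\|^2=\sum_l\|v_l\|^2$. ∎

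**Lemma B.2 (after [Per04]).** *Let $G_1,\dots,G_s\subseteq[d]$ be disjoint sets of size $m$, and let $\Omega=G_1\times\dots\times G_s$. For $c\in\{\pm1\}^d$ and $\omega\in\Omega$, let $c^\omega$ be $c$ with coordinates $\omega_1,\dots,\omega_s$ flipped. For independent uniform $c$ and $\omega$, any fixed halfspace contains exactly one of $c,c^\omega$ with probability at most $1/\sqrt m$.*

*Proof.* Order each $G_i$ independently at random, and let $B_l$ consist of the $l$-th element of every $G_i$. For $y\in\{\pm1\}^m$, obtain $c(y)$ from $c$ by multiplying the coordinates in each $B_l$ by $y_l$. Let $F(y)=\pm1$ indicate whether $c(y)$ lies in the halfspace.

For fixed $c$ and orderings, $F$ is monotone or antimonotone in each variable. So for uniform $y$, flipping $y_l$ changes $F$ with probability $|\mathbb E[F(y)y_l]|$. The squares of these numbers sum to at most 1 by Bessel's inequality, so their average is at most $1/\sqrt m$. When $c$, the orderings, $y$ and $l$ are all uniform, the points before and after the flip are distributed as $(c,c^\omega)$. ∎

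**Lemma B.3 ([Erd64]).** *Let $|\Omega_1|=\dots=|\Omega_r|=M$, and let $S\subseteq\prod_l\Omega_l$ have density $\beta$ with $\beta^{2^r}>r/M$. Then $S$ contains a product of two-element sets.*

*Proof.* Choose all $\omega_l,\omega'_l\in\Omega_l$ independently and uniformly. Applying Cauchy–Schwarz once per factor shows that $\prod_l\{\omega_l,\omega_l'\}\subseteq S$ with probability at least $\beta^{2^r}$. The probability that $\omega_l=\omega_l'$ for some $l$ is at most $r/M$. ∎

The next lemma is needed only for normalized encoders.

**Lemma B.4.** *Let $h$ have width $k\ge1$ and be nonzero on $X\subseteq\{\pm1\}^d$. Put $D=k(d+1)$. Then the numbers $\ln\|h(x)\|$, for $x\in X$, lie in a union of $D$ intervals of length $D^2$.*

*Proof.* Let $\phi(x)\in\{0,\pm1\}^D$ be the tensor product of the 0/1 pattern of $x$ with $(x,1)$. Then $h(x)$ is a linear function of $\phi(x)$. List $X$ by increasing $\|h(x)\|$, and call $x$ a *pivot* if $\phi(x)$ is outside the span of the earlier vectors. There are at most $D$ pivots.

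By Cramer's rule, each $\phi(x)$ is a combination of the pivot vectors listed no later than $x$, with coefficients at most $D!$ in absolute value. If $y$ is the last of these pivots, then
$$\|h(y)\|\le\|h(x)\|\le D\cdot D!\,\|h(y)\|.$$
Finally, $\ln(D\cdot D!)\le D^2$. ∎

### B.2 Our results

**Theorem B.5 (Formal statement of Theorem 3.2).** *For every integer $j\ge1$, every $1\le R<\sqrt{j+1}$ and every $\alpha\in(0,1]$, there is $c_0>0$ such that the following holds for all large $d$. Let $X\subseteq\{\pm1\}^d$ have density at least $\alpha$, and let $h$ be an encoder of width $k$. If $h$ or $h/\|h\|$ has spread at most $R$ on $X$, then $k\ge c_0K_j(d)$.*

We first fix notation. Rescale the map in question to obtain $g$ with
$$1\le\|g(x)-g(y)\|\le R\qquad\text{for all distinct }x,y\in X.$$
Thus $g(x)=\lambda(x)h(x)$, where $\lambda>0$ is either constant or a constant multiple of $1/\|h\|$. Fix a point $x_0\in X$. Choose $\xi\in(0,1)$ so small that
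$$(1-\xi)\sqrt{j+1}-2j\xi>R, \tag{2}$$
and set
$$\eta=\frac{\xi}{4R},\qquad r=\lceil(16R/\xi)^2\rceil,\qquad \gamma=2^{-j},\qquad \kappa=\max\{1,k/\sqrt d\}.$$
We may assume $\kappa^{\theta_j}\le d$, since otherwise $k\ge K_j(d)$ already. In particular $k\le d^{3/2}$.

Call a coloring of a subset of $X$ *admissible* if $\lambda$ varies by a factor of at most $1+\eta$ on each color class. The main step shows that many points have a partner of the same color whose output difference is near a short list.

**Lemma B.6 (Few differences).** *For every $\beta\in(0,1]$ there is $C=C(j,R,\beta)$ such that the following holds for all large $d$. Let $Y\subseteq X$ have density at least $\beta$ in the cube. Suppose $Y$ has an admissible coloring with at most $d^t$ colors, where $1\le t\le d^{1-\gamma}$.*

*Then there are a set $\mathcal D$ of at most $d^{C\kappa\sqrt t}$ vectors and a set $Y'\subseteq Y$ of density at least $\beta/2$ with this property: for each $x\in Y'$ there are $x'\in Y\setminus\{x\}$ of the same color and $v\in\mathcal D$ with*
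$$\|g(x')-g(x)-v\|\le\xi.$$

*Proof.* Put $s=r\lceil2^{r+2}t/\gamma\rceil$ and $m=\lfloor d/s\rfloor$. For large $d$ we have $m\ge d^{\gamma/2}$, and hence
$$m^{s/r}\ge d^{2^{r+1}t}>r\,(4d^t/\beta)^{2^r}. \tag{3}$$
Put $q=4k/(\beta\sqrt m)$. Since $s=O(t)$, we have $q=O(\kappa\sqrt t)$.

*The list.* For each $I\subseteq[k]$ with $|I|\le2^rq$, let $V_I$ be the span of $g(x_0)$ and the vectors $a_i$ with $i\in I$. Take a $(\xi/2)$-net of the ball of radius $R$ in $V_I$, of size at most $(1+4R/\xi)^{|I|+1}$. Let $\mathcal D$ be the union of these nets. Then
$$|\mathcal D|\le(k+1)^{2^rq}(1+4R/\xi)^{2^rq+1}\le d^{C\kappa\sqrt t}.$$
Let $B$ be the set of $x\in Y$ that have no suitable $x'$ and $v$. It suffices to show that $B$ has density less than $\beta/2$. Suppose otherwise.

*A box inside $B$.* Fix $s$ disjoint groups of $m$ coordinates, and draw $(c,\omega)$ as in Lemma B.2. The point $c^\omega$ is uniform, so it lies in $B$ with probability at least $\beta/2$. By Lemma B.2 and Markov's inequality, the patterns of $c$ and $c^\omega$ differ in more than $q$ places with probability at most $\beta/4$.

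We can therefore fix $c$, a color, and a set $S\subseteq\Omega$ of density at least $\beta/(4d^t)$ such that, for every $\omega\in S$:

- $c^\omega$ lies in $B$ and has the chosen color;
- the pattern of $c^\omega$ differs from that of $c$ in at most $q$ places.

View $\Omega$ as a product of $r$ factors, each made of $s/r$ groups. By (3) and Lemma B.3, $S$ contains a product of two-element sets. Different factors act on disjoint coordinates. So the corresponding points of $B$ have the form
$$x_T=x_\emptyset+z_T\qquad(T\subseteq[r])$$
for nonzero vectors $z_1,\dots,z_r$.

*A short edge of the box.* Let $I$ be the set of neurons whose state is not constant on these $2^r$ points. Each such neuron disagrees with its state at $c$ on at least one of the points, so $|I|\le2^rq$.

Let $P$ be the orthogonal projection onto $V_I^\perp$, and put $\tilde g=\lambda(x_\emptyset)Ph$. The projection removes the neurons in $I$, and each other neuron agrees with an affine function on the box. Hence
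$$\tilde g(x_T)=\tilde g(x_\emptyset)+u_T$$
for some vectors $u_1,\dots,u_r$.

Since $Pg(x_0)=0$, we have $\|Pg\|\le R$ on $X$. Admissibility then gives
$$\|\tilde g(x_T)-Pg(x_T)\|\le\eta R=\xi/4,\qquad \|\tilde g(x_T)\|\le2R.$$
By Fact B.1, some $l$ has $\|u_l\|\le4R/\sqrt r\le\xi/4$. As $\tilde g(x_\emptyset)=Pg(x_\emptyset)$, it follows that
$$\|P(g(x_{\{l\}})-g(x_\emptyset))\|\le\xi/2.$$
The component of $g(x_{\{l\}})-g(x_\emptyset)$ in $V_I$ has norm at most $R$, so it is within $\xi/2$ of $\mathcal D$. Thus $x_{\{l\}}$ is a suitable partner for $x_\emptyset$. This contradicts $x_\emptyset\in B$. ∎

*Proof of Theorem B.5.* For $i=0,\dots,j$ we construct a set $Y_i\subseteq X$ of density at least $\alpha2^{-i}$, with an admissible coloring that satisfies two conditions.

1. There are at most $d^{t_i}$ colors, where $t_i=C_i\kappa^{\theta_i}$ and $C_i\ge1$ depends only on $j,R,\alpha$.
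2. The color of $x$ specifies vectors $v_1,\dots,v_i$ of norm at least $1-\xi$. For every $T\subseteq[i]$, the point $g(x)+v_T$ is within $i\xi$ of $g(X)$.

For $i=0$, take $Y_0=X$ and color $x$ by $\lfloor\log_{1+\eta}\lambda(x)\rfloor$. If $\lambda$ is constant, there is one color. Otherwise Lemma B.4 bounds the number of colors by $O((kd)^3/\eta)\le d^8$. So $C_0=8$ works.

Now let $1\le i\le j$. Since $\theta_{j-1}/\theta_j=1-1/(2^j-1)<1-\gamma$, we have $t_{i-1}\le d^{1-\gamma}$ for large $d$. Apply Lemma B.6 to $Y_{i-1}$ and let $Y_i=Y'$. For each $x\in Y_i$, choose a partner $x'$ and a vector $v_i\in\mathcal D$ as in the lemma, and append $v_i$ to the color of $x$.

The new coloring refines the old one, so it is admissible. It has at most $d^{t_{i-1}+C\kappa\sqrt{t_{i-1}}}$ colors, which gives condition 1 by (1).

For condition 2, note that $\|v_i\|\ge\|g(x')-g(x)\|-\xi\ge1-\xi$. Sets $T$ that omit $i$ are covered by induction. For $T\subseteq[i-1]$, the point $g(x)+v_T+v_i$ is within $\xi$ of $g(x')+v_T$. The latter is within $(i-1)\xi$ of $g(X)$, because $x'$ has the same old color as $x$. This completes the construction.

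Suppose two distinct points $x,x'\in Y_j$ have the same color, and put $v_{j+1}=g(x')-g(x)$. Then $g(x)+v_T$ is within $j\xi$ of $g(X)$ for every $T\subseteq[j+1]$. By Fact B.1, the diameter of $g(X)$ is at least $(1-\xi)\sqrt{j+1}-2j\xi$, which exceeds $R$ by (2). This is impossible.

So all points of $Y_j$ have different colors, and $d^{t_j}\ge\alpha2^{d-j}$. Therefore $\kappa^{\theta_j}=\Omega(d/\ln d)$. In particular $\kappa>1$, and so $k=\kappa\sqrt d=\Omega(K_j(d))$. ∎

## C Matching Constructions

### C.1 Preliminaries

Fix $j\ge1$ and $R>\sqrt j$. Implied constants may depend on both. Choose $\zeta\in(0,1/2)$ with $j\le(1-2\zeta)R^2$, and put $p=e^{-2/\zeta}$.

Suppose $N$ independent events each have probability at most $pe^{-y}$, where $y\ge0$. A union bound over subsets gives
$$\Pr[\text{more than }\zeta N\text{ of them occur}]\le2^N(pe^{-y})^{\zeta N}\le e^{-N(1+\zeta y)}. \tag{4}$$

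Given directions $w_1,\dots,w_N$ and numbers $0<\rho\le\Lambda$, we use two terms.

- A point $x$ is *in range* if $|\langle w_l,x\rangle|>\Lambda$ for at most $\zeta N$ indices $l$.
- A vector $z$ is *detected* if $|\langle w_l,z\rangle|<\rho$ for at most $\zeta N$ indices $l$.

**Lemma C.1 (Binning).** *For every finite set $X$ there is an encoder $u$ of width $O(N\Lambda/\rho)$ such that, for all $x,y\in X$, we have $\|u(x)\|^2=1/2$ and $\|u(x)-u(y)\|^2\le1$. If $x$ is in range and $x-y$ is detected, then $\|u(x)-u(y)\|^2\ge1-2\zeta$.*

*Proof.* Cut the real line at the points $i\rho$, for integers $|i|\le\lceil\Lambda/\rho\rceil+1$. This gives half-open bins of length $\rho$ and two unbounded bins. For each $l$, form the indicator vector of the bin containing $\langle w_l,x\rangle$. Let $u(x)$ be the concatenation of these vectors, divided by $\sqrt{2N}$.

Then $\|u(x)-u(y)\|^2$ is the fraction of directions in which $x$ and $y$ fall in different bins. The bins differ whenever $|\langle w_l,x\rangle|\le\Lambda$ and $|\langle w_l,x-y\rangle|\ge\rho$. This proves the distance claims.

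All coordinates of $u$ are linear combinations of the constant $\sigma(1)$ and the $O(N\Lambda/\rho)$ threshold functions at the cuts. On a finite set of values $s$, we have $\mathbf 1[s\ge0]=(\sigma(s+\varepsilon)-\sigma(s))/\varepsilon$ for small enough $\varepsilon>0$. So each threshold costs two neurons. ∎

### C.2 Our results

Let $E(t)=t\ln(2ed/t)$, which is increasing on $[1,d]$.

**Lemma C.2 (One range of distances).** *Fix $\gamma\in(0,1]$ and let $d$ be large. Suppose $t'\ge1$ and $d^\gamma t'\le t\le d$. Put*
$$N=\Big\lceil\frac{8E(t)}{\zeta\gamma\ln d}\Big\rceil,\qquad \rho=p\sqrt{t'}.$$
*There are $N$ directions that detect $x-y$ for all $x,y\in\{\pm1\}^d$ at Hamming distance in $[t',t]$, and that also satisfy the following.*

*(a) For $\Lambda=\sqrt{d/p}$, all but a $2e^{-N}$ fraction of the cube is in range.*

*(b) For $\Lambda=3d/\sqrt{\zeta N}$, the entire cube is in range.*

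*Proof.* Take independent standard Gaussian directions. At Hamming distance $\ell\in[t',t]$, the projection $\langle w_l,x-y\rangle$ has variance $4\ell$. So it lies in $(-\rho,\rho)$ with probability at most $p\sqrt{t'/\ell}$. By (4), the difference goes undetected with probability at most
$$\exp\Big(-N-\frac{\zeta N}2\ln\frac\ell{t'}\Big)\le e^{-2E(\ell)}.$$

To check the last inequality, consider two cases. If $\ell\ge d^{\gamma/2}t'$, then $\frac{\zeta N}{2}\ln(\ell/t')\ge2E(t)\ge2E(\ell)$. Otherwise $\ell\le td^{-\gamma/2}$, and $2E(\ell)\le t/\ln d\le N$ for large $d$.

There are $\binom d\ell2^\ell\le e^{E(\ell)}$ differences at distance $\ell$. So the probability that some required difference goes undetected is at most $de^{-E(1)}<1/4$.

For (a), Chebyshev's inequality gives $\Pr[|\langle w_l,x\rangle|>\Lambda]\le p$. By (4), each $x$ is out of range with probability at most $e^{-N}$. By Markov's inequality, (a) fails with probability at most $1/2$.

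For (b), note that $N=O(d/\ln d)\le d$. With probability $1-o(1)$, the $N\times d$ Gaussian matrix has operator norm at most $3\sqrt d$. In that case $\sum_l\langle w_l,x\rangle^2\le9d^2$ on the entire cube, which implies (b).

The three failure probabilities sum to less than 1. ∎

**Theorem C.3 (Formal statement of Theorem 3.3).** *Fix an integer $j\ge1$ and $R>\sqrt j$. For large $d$, there is an encoder of width $O(K_j(d))$ with spread at most $R$ on a subset of $\{\pm1\}^d$ of density $1-\exp(-d^{\Omega(1)})$. There is also an encoder of width $O(d\,(d/\ln d)^{1/(2j)})$ with spread at most $R$ on the entire cube. Both have constant norm on the cube, so normalizing them does not change their spread.*

*Proof.* We choose $1=t_0<t_1<\dots<t_j=d$, with consecutive ratios at least $d^\gamma$ for some $\gamma=\gamma(j)>0$. Apply Lemmas C.2 and C.1 to each range $[t_{i-1},t_i]$, and concatenate the $j$ encoders.

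Every squared distance is then at most $j$. Two distinct points that are in range for all $j$ blocks have squared distance at least $1-2\zeta$. So the spread on such points is at most $R$.

Block $i$ uses $N_i=O(t_i)$ directions for $i<j$, and $N_j=O(d/\ln d)$. Also $N_i\ge d^\gamma/\ln d$ for all $i$.

For the first claim, let $\kappa=(d/\ln d)^{1/\theta_j}$ and $t_i=\kappa^{\theta_i}$ for $i<j$, and use (a). Then $N_i=O(\kappa^{\theta_i})$ for every $i\le j$. By (1), block $i$ has width
$$O\big(N_i\sqrt{d/t_{i-1}}\big)=O\big(\sqrt d\,\kappa^{\theta_i-\theta_{i-1}/2}\big)=O(K_j(d)).$$
The points out of range have density at most $2j\exp(-d^\gamma/\ln d)$.

For the second claim, let $t_i=(d/\ln d)^{i/j}$ for $i<j$, and use (b). Block $i$ has width
$$O\big(d\sqrt{N_i/t_{i-1}}\big)=O\big(d\,(d/\ln d)^{1/(2j)}\big).\qquad∎$$

## D Additional Results on Real Data

We use two published results.

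- **Šidák's inequality [Šid67].** Centered jointly Gaussian variables $Z_i$ satisfy $\Pr[\,|Z_i|<s_i\text{ for all }i\,]\ge\prod_i\Pr[|Z_i|<s_i]$.
- **The ε-net theorem [HW87].** For a family of VC dimension at most $V\ge1$, a sample of $O((V/\varepsilon)\ln(2V/\varepsilon))$ independent points meets every member of measure at least $\varepsilon$, with probability at least $3/4$.

**Theorem D.1 (Formal statement of Theorem 3.4).** *Fix $R>1$. Let $n$ be large and let $8(R+1)\le A\le\sqrt n$. Every Euclidean set of at most $n$ points with spread at most $A$ has an encoder of width $O_R(A\ln n)$ and spread at most $R$. For some such set in dimension $O(\ln n)$, every unnormalized encoder with spread at most $R$ has width $\Omega(A\ln n/R)$.*

*Proof. Upper bound.* Translate and scale so that the set contains $0$ and all its distances lie in $[1,A]$. Use the constants of Section C.1 with $j=1$. Take $N=\lceil3\ln n\rceil$ Gaussian directions, with $\rho=p$ and $\Lambda=A/\sqrt p$.

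By (4), with probability at least $1-n^2e^{-N}>0$, every point is in range and every nonzero difference is detected. Lemma C.1 gives the encoder.

*Lower bound.* Put $\tau=R+1$ and $a=A/8\ge\tau$. Let $d=\lceil C_1\ln n\rceil$ for a large absolute constant $C_1$. Draw $\lfloor n/3\rfloor$ independent triples
$$c,\quad c+v,\quad c+\tau v,$$
where $c\sim\mathcal N(0,a^2I_d)$ and $v\sim\mathcal N(0,I_d)$ are independent.

The difference of any two of the sampled points is a centered spherical Gaussian whose coordinates have standard deviation in $[1,2a]$. By concentration of the norm, with probability at least $3/4$ all distances lie in $[\sqrt d/2,\,4a\sqrt d]$. The set then has spread at most $A$.

Call a triple *uncut* by an encoder if its three points have the same pattern. In that case
$$h(c+\tau v)-h(c)=\tau\,(h(c+v)-h(c)),$$
so the spread exceeds $R$. It remains to show that every narrow encoder leaves some triple uncut.

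Fix $k$ neurons. Ignore those with $w_i=0$, and rescale the others so that $\|w_i\|=1$. Let $s_i=|\langle w_i,c\rangle+b_i|/\tau$, a random variable with density at most $\tau/a$. The triple is uncut if $|\langle w_i,v\rangle|<s_i$ for all $i$.

Let $f(s)=-\ln\Pr[|\mathcal N(0,1)|<s]$. It has a logarithmic singularity at $0$ and Gaussian decay, so $C_2=\int_0^\infty f(s)\,ds$ is finite. Applying Šidák's inequality for fixed $c$, and then Jensen's inequality, gives
$$\Pr[\text{uncut}]\ge\mathbb E_c\exp\Big(-\sum_if(s_i)\Big)\ge\exp(-C_2k\tau/a).$$
For $k=\lfloor a\ln n/(4C_2\tau)\rfloor$, this is at least $n^{-1/4}$.

On any $M$ triples, the choices of $k$ neurons produce at most $(3M+1)^{k(d+1)}$ assignments of patterns. So the events "uncut" form a family of VC dimension $O(kd\ln(kd))=O(\sqrt n\ln^3n)$.

The ε-net theorem with $\varepsilon=n^{-1/4}$ needs only $O(n^{3/4}\ln^4n)$ triples. Hence, with probability at least $3/4$, every choice of $k$ neurons leaves one of the sampled triples uncut. With positive probability this holds together with the bound on the spread, which gives the required set. ∎
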